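\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,parskip}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bs}{\boldsymbol}
\newcommand{\tr}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The null distribution of expectile-based multiple detection influence
measures: a correction with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening high dimensional data for influential observations requires a null
distribution. Theorem 1 of Barry, Bhagwat, Misic, Poline and Greenwood (2021)
states that their Min and Max statistics, built on $q$ expectiles, converge to
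$\chi^2(1)$ and $\chi^2(q)$. That theorem cannot be proved as stated, because it
is false: for $q\ge2$ its two conclusions contradict each other. We prove a
corrected theorem for every sequence of expectile levels. Both limits are explicit
functions of one standard normal variable, and they agree with the stated pair
only when $q=1$ and the level is $1/2$. The proof uses an exact update formula and
one randomly chosen predictor. It needs no relation between sample size and
dimension. It is uniform over subexponentially many subsets, and this range cannot
be enlarged. When the data are standardized only once, a separate short argument
recovers the true case of the original statement, uniformly over all subsets.
\end{abstract}

\textbf{Keywords:} influence measure, expectile, asymmetric correlation, high
dimension, null distribution.

\section{Introduction}

In imaging and genomic studies, a few corrupted observations can change which
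predictors are selected. With thousands of predictors they cannot be found by eye.
An analyst therefore computes an influence measure for each observation and
compares it with a cutoff. The cutoff decides how many good observations are lost,
so the null distribution behind it matters.

For $n>p$, case deletion diagnostics are classical \citep{belsley}. In high
dimension, \citet{zhao13} proposed to measure how much one observation changes the
marginal correlations. They obtained a $\chi^2(1)$ limit by splitting their
measure into four sums, bounding the moments of each, and then accounting for the
estimated means and variances. To cope with masking and swamping, \citet{zhao19}
took the minimum and the maximum of this measure over random subsets. Their
$\chi^2(1)$ limit rests on a maximal bound which, in the arXiv version, assumes
$n^{-1/2}(\log p)(\log n)\log(np)\to0$.

\citet{barry20} replaced means by expectiles, and \citet{barry21} combined this
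with random subsets. The main theorem of the latter paper gives the limits
$\chi^2(1)$ and $\chi^2(q)$ for the resulting Min and Max statistics. Our aim was
a simpler proof of that theorem. However, the statement is false
(Proposition~\ref{prop:false}), so we prove a corrected one
(Theorem~\ref{thm:main}) and determine which part of the original survives. We
know of no earlier correction. The main text of \citet{barry21} contains no proof
and we have not seen their supplement; the refutation concerns the statement
itself.

Several ingredients are borrowed. The idea that averaging over predictors leaves
only the randomness of one response is due to \citet{zhao13}. Our update formula
contains two known influence functions, those of Pearson's correlation
\citep{devlin} and of the expectile \citep{newey,holzmann}. We derive both
directly, and use no result from the four papers on high dimensional influence.

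Section~\ref{sec:mm} defines the statistics and states the results.
Section~\ref{sec:cal} examines the cutoffs, and Sections~\ref{sec:dis}
and~\ref{sec:con} conclude. The proofs are in the Supplement at the end of this
paper; that of the main theorem is Sections~\ref{s:update} and~\ref{s:main}.

\section{Models and Methods}\label{sec:mm}

\textbf{Notation.} The data are $(\bs x_i,y_i)\in\mathbb R^p\times\mathbb R$,
$1\le i\le n$. We write $X_{ij}$ and $Y_i$ for $x_{ij}$ and $y_i$ standardized by
their population means and standard deviations, and $\bs R$ for the correlation
matrix of the predictors. The Euclidean, Frobenius, operator and $L^\nu$ norms are
$\norm\cdot$, $\norm\cdot_F$, $\norm\cdot_{\rm op}$ and $\norm\cdot_\nu$. The
variables $Z,Z',Z''$ are independent standard normal. Sample variances have the
sample size as divisor. The constant $C$ depends only on the expectile level.

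\subsection{Expectile}

Fix $\tau\in(0,1)$, and put
\[
\psi(u)=|\tau-\mathbf 1(u\le0)|,\qquad \varphi(u)=u\,\psi(u),\qquad
\kappa=\min(\tau,1-\tau).
\]
The expectile $\mu_\tau$ of a law $P$ with finite mean is the zero of
$\theta\mapsto\int\varphi(x-\theta)\,dP(x)$. This Lipschitz function has slope
$-\int\psi(x-\theta)\,dP(x)$. Hence, for every $\theta$,
\begin{equation}\label{eq:exp}
\mu_\tau-\theta=\frac1{\bar w}\int\varphi(x-\theta)\,dP(x),\qquad
\kappa\le\bar w\le1,
\end{equation}
where $\bar w$ is the average of $\int\psi(x-u)\,dP(x)$ over $u$ between $\theta$
and $\mu_\tau$.

Let $e$ be the expectile of $Z$; it has the sign of $\tau-1/2$. Put
$s^2=1+e^2$, $w=\E\psi(Z-e)$ and
\[
B(x)=\frac{\varphi(x-e)}w-x-\frac e2(x^2-1).
\]
We have $\E\varphi(Z-e)=0$. Integration by parts gives $\E[Z\varphi(Z-e)]=w$ and
$\E[(Z^2-1)\varphi(Z-e)]=\E[Z\psi(Z-e)]=ew$. Therefore
\begin{equation}\label{eq:orth}
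\E[B(Z)Q(Z)]=0\quad\text{for every polynomial $Q$ of degree at most $2$.}
\end{equation}

\subsection{Asymmetric influence measure}

The asymmetric correlation of a bivariate sample is
\[
\widehat\rho_\tau=
\frac{\sum_i(x_i-\widehat\mu_\tau(x))(y_i-\widehat\mu_\tau(y))}
{\{\sum_i(x_i-\widehat\mu_\tau(x))^2\sum_i(y_i-\widehat\mu_\tau(y))^2\}^{1/2}},
\]
where $\widehat\mu_\tau$ is the sample expectile. Let $\varrho$ be Pearson's
correlation and $S_x,S_y$ the standard deviations. Let
$a=(\widehat\mu_\tau(x)-\bar x)/S_x$ and $b=(\widehat\mu_\tau(y)-\bar y)/S_y$.
Expanding the three sums around the means gives
\begin{equation}\label{eq:F}
\widehat\rho_\tau=F(\varrho,a,b):=\frac{\varrho+ab}{\sqrt{(1+a^2)(1+b^2)}}.
\end{equation}
So all levels share the same $\varrho$ and differ only through marginal quantities.

The limits will be expressed through
\begin{equation}\label{eq:g}
\begin{gathered}
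f_\tau(x)=\frac e{s^4}B(x),\qquad
h_\tau(x,y)=\frac{xy}{s^2}+f_\tau(x)+f_\tau(y),\\
g_\tau(y)=\E h_\tau(Z,y)^2=\frac{y^2}{s^4}+f_\tau(y)^2+\E f_\tau(Z)^2.
\end{gathered}
\end{equation}
The last equality follows from \eqref{eq:orth}. In particular $g_{1/2}(y)=y^2$.

\subsection{Multiple influential points detection statistics}

Fix an observation $k$ and levels $\tau_1,\dots,\tau_q$. Let $A_1,\dots,A_m$ be
subsets of $\{1,\dots,n\}\setminus\{k\}$, each of size $N$. Write
$\widehat\rho_{\tau j}(A)$ for the asymmetric correlation between predictor $j$
and the response, computed from the observations in $A$. Define
\[
\Delta_{\tau rj}=(N+1)\{\widehat\rho_{\tau j}(A_r\cup\{k\})-\widehat\rho_{\tau j}(A_r)\},
\qquad T_{\tau r}=\frac1p\sum_{j=1}^p\Delta_{\tau rj}^2,
\]
\[
T_{\min}=\min_{r\le m}\min_{l\le q}T_{\tau_lr},\qquad
T_{\max}=\max_{r\le m}\sum_{l=1}^qT_{\tau_lr}.
\]
These are the statistics $\text{asym}T_{\min,k,m}$ and $\text{asym}T_{\max,k,m}$
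of \citet{barry21}, with $N+1=n_{sub}$. Their Theorem 1 concerns clean data under
four conditions C1--C4, which we recall in Section~\ref{s:cond}. It asserts that,
for any levels, as $\min(n,p)\to\infty$,
\begin{equation}\label{eq:claim}
T_{\min}\to_d\chi^2(1)\quad\text{and}\quad T_{\max}\to_d\chi^2(q),
\end{equation}
uniformly over $m$ and the subsets.

\begin{proposition}\label{prop:false}
If $q\ge2$, then \eqref{eq:claim} fails, whatever the levels, the subsets and the
law of the data.
\end{proposition}

\begin{proof}
By definition $T_{\max}\ge qT_{\min}$. Under \eqref{eq:claim}, $\chi^2(q)$ would
therefore stochastically dominate $q\chi^2(1)$. Comparing second moments gives
$q^2+2q\ge3q^2$, that is, $q\le1$.
\end{proof}

Section~\ref{s:cond} gives models satisfying C1--C4 at any prescribed levels, so
counterexamples exist. The corrected theorem uses the following conditions, with
all limits taken as $n\to\infty$.

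\textbf{H1}. The vectors $(\bs x_i,y_i)$ are independent, identically distributed
and jointly normal, with positive variances. Their law may depend on $n$.

\textbf{H2}. $\delta:=\norm{\bs R}_F/p\to0$.

\textbf{H3}. The subsets are fixed or drawn independently of the data,
$N\to\infty$, and $\log m=o(N)$.

Condition \textbf{H1} covers the normal linear model of C3. Condition \textbf{H2}
forces $p\to\infty$. It follows from C2 at $\tau=1/2$ when the predictors are
standardized. Condition \textbf{H3} covers the default choice $m=5$, $N=n/2$ of
\citet{barry21}. No counterpart of C1 or C4 is needed.

\begin{theorem}\label{thm:main}
Under \textbf{H1}--\textbf{H3}, for every $\tau\in(0,1)$,
\begin{equation}\label{eq:main}
\E\max_{r\le m}|T_{\tau r}-g_\tau(Y_k)|\to0 .
\end{equation}
Consequently, for any levels $\tau_1,\dots,\tau_q$,
\[
(T_{\min},T_{\max})\to_d
\Big(\min_{l\le q}g_{\tau_l}(Z),\ \sum_{l=1}^qg_{\tau_l}(Z)\Big).
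\]
If $\log m_n=o(N)$, then \eqref{eq:main} is uniform over $k$, over $m\le m_n$ and
over the choice of $A_1,\dots,A_m$.
\end{theorem}

\begin{corollary}\label{cor}
The limit of $T_{\min}$ is $\chi^2(1)$ if and only if every level is $1/2$. The
limit of $T_{\max}$ is $\chi^2(q)$ if and only if $q=1$ and $\tau_1=1/2$.
\end{corollary}

Even in this last case, the original hypotheses have to be amended.

\begin{proposition}\label{prop:sharp}
Assume \textbf{H1}. Let $q=1$, $\tau_1=1/2$, $N=\lfloor n/2\rfloor$ and
$p\to\infty$, and let the response be independent of the predictors.

(a) If all off-diagonal entries of $\bs R$ equal $1/2$ and \textbf{H3} holds, both
statistics converge in law to $Z^2(1+Z'^2)/2$, which is not $\chi^2(1)$. Such a
model can satisfy C1--C4.

(b) If $\bs R=\mathbb I$ and $0<\epsilon<1$, there are fixed subsets with
$\log m\le\epsilon N$ for which $T_{\max}\ge Y_k^2/(1-2\epsilon/\pi)-o_P(1)$. The
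same bound holds for $m=4^n$ independent uniformly drawn subsets.
\end{proposition}

The definition above re-estimates location and scale on each subset. In their
expansion, \citet{zhao19} instead standardize once, on the full sample, and one
could read \citet{barry21} in the same way. To cover that reading, let $U_{ij}$
and $V_i$ be $x_{ij}$ and $y_i$ centred at their full-sample expectiles and scaled
so that $\sum_iU_{ij}^2=\sum_iV_i^2=n$. The vector of correlations on $A$ is then
$|A|^{-1}\sum_{i\in A}V_i\bs U_i$, and the statistic for a subset $A$ of size $N$
becomes
\[
\widetilde T_{\tau A}=\frac1p\Big\lVert V_k\bs U_k-\frac1N\sum_{i\in A}V_i\bs U_i\Big\rVert^2 .
\]

\begin{theorem}\label{thm:once}
Assume \textbf{H1}, \textbf{H2} and $\liminf N/n>0$. Put $c=e/s$ and
$\bar V_A=N^{-1}\sum_{i\in A}V_i$. Then
\[
\max_A\big|\widetilde T_{\tau A}-(V_k^2-2c^2V_k\bar V_A+c^2\bar V_A^2)\big|\to_P0,
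\]
where $A$ ranges over all subsets of $\{1,\dots,n\}\setminus\{k\}$ of size $N$. In
particular, for $q=1$ and $\tau_1=1/2$, the Min and Max statistics built from
$\widetilde T$ converge to $\chi^2(1)$ uniformly over all $m$ and all subsets.
\end{theorem}

This reading rescues no other case of \eqref{eq:claim}. For $q\ge2$,
Proposition~\ref{prop:false} applies unchanged. For $q=1$ and fixed $m$, we have
$\bar V_{A_r}\to_P-c$, so the limit is $(Z/s-c+c^3)^2+c^4(1-c^2)$. This is bounded
away from zero unless $\tau_1=1/2$.

\section{Calibration}\label{sec:cal}

For the levels $(0.25,0.5,0.75)$, the normal expectiles are $0$ and approximately
$\pm0.4363$. Keeping only the term $y^2/s^4$ in \eqref{eq:g} shows that the limit
of $T_{\max}$ is at least $2.411Z^2$. Table~\ref{tab} gives the resulting bounds.
They are consistent with the excess of false positives that \citet{barry21} report
on uncontaminated data and attribute to their Max step.

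\begin{table}[h]
\centering
\caption{Limiting size of the Max test with $\chi^2(3)$ cutoffs.}\label{tab}
\begin{tabular}{lccc}
\toprule
Nominal level & 0.05 & 0.01 & 0.001\\
Cutoff & 7.815 & 11.345 & 16.266\\
\midrule
Limiting size is at least & 0.071 & 0.030 & 0.009\\
\bottomrule
\end{tabular}
\end{table}

When $1/2$ is among the levels, the limit of $T_{\min}$ is at most $Z^2$, so its
$\chi^2(1)$ cutoff is conservative. Neither limit involves an unknown parameter,
and correct cutoffs can be found by one-dimensional integration.

\section{Discussion}\label{sec:dis}

Two observations keep the proof of Theorem~\ref{thm:main} short. First,
\eqref{eq:F} reduces the asymmetric correlation to three numbers, each with an
exact update when a point is added. Estimated locations and scales thus need no
separate error analysis. Second, an average over predictors is an expectation over
one random predictor. The problem becomes bivariate and no maximum over predictors
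is taken, which is why $p$ may grow at any rate. In Theorem~\ref{thm:once}, one
operator norm controls all subsets together. For moment estimators, this proves
Theorem 1 of \citet{zhao19} without its growth condition.

Our results concern one clean observation tested at a fixed significance level.
They do not cover Bonferroni levels that shrink with $n$, contaminated data, or
the error rate of the complete three-step algorithm.

\section{Conclusion}\label{sec:con}

The pair of limits \eqref{eq:claim} holds only for the single level $1/2$. For
general levels, the limits are the minimum and the sum of the variables
$g_{\tau_l}(Z)$, all evaluated at the same $Z$. The statistics can therefore still
be calibrated without a bootstrap, but with different cutoffs.

\section*{Supplement: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Adding one point to a sample}\label{s:update}

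\begin{lemma}\label{lem}
Take a deterministic bivariate sample of size $N$ with $S_x,S_y>0$, and add a
point $(x,y)$. Let $\Delta$ be $N+1$ times the change in $\widehat\rho_\tau$. Put
$\xi=(x-\bar x)/S_x$ and $\eta=(y-\bar y)/S_y$.

(a) We have $|\Delta|\le C(1+\xi^2+\eta^2)$.

(b) Let $N\to\infty$. Suppose that the empirical law converges to
$\mathcal N(0,\mathbb I_2)$ weakly and in its moments of order at most $2$, and
that $(x,y)\to(x_0,y_0)$. Then $\Delta\to h_\tau(x_0,y_0)$.
\end{lemma}

\begin{proof}
By invariance under location and scale, we may assume that the sample has means
$0$ and variances $1$, and that the added point is $(\xi,\eta)$. This preserves
the hypotheses of (b). The sample expectiles are now $a$ and $b$.

Put $t=1/(N+1)$. The enlarged sample has covariance $(1-t)(\varrho+t\xi\eta)$. Its
first coordinate has mean $t\xi$, variance $(1-t)(1+t\xi^2)$ and, by
\eqref{eq:exp} at $\theta=a$, expectile $a+t\varphi(\xi-a)/\bar w$. The arguments
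of $F$ therefore become
\begin{equation}\label{eq:update}
\varrho^+=\frac{\varrho+t\xi\eta}{\sqrt{(1+t\xi^2)(1+t\eta^2)}},\qquad
a^+=\frac{a+t\{\varphi(\xi-a)/\bar w-\xi\}}{\sqrt{(1-t)(1+t\xi^2)}},
\end{equation}
and likewise for $b^+$. Also,
\[
\partial_\varrho F=\frac1{\sqrt{(1+a^2)(1+b^2)}},\qquad
\partial_aF=\frac{b-a\varrho}{(1+a^2)^{3/2}(1+b^2)^{1/2}},
\]
and symmetrically for $\partial_bF$. All three are bounded by $1$ in absolute
value on $[-1,1]\times\mathbb R^2$.

(a) By \eqref{eq:exp} at $\theta=0$, we have $|a|,|b|\le1/\kappa$. The reciprocal
of each square root in \eqref{eq:update} is at most $\sqrt2$ and lies within
$t(1+\xi^2+\eta^2)$ of $1$. So each argument of $F$ moves by at most
$Ct(1+\xi^2+\eta^2)$, and the mean value theorem gives (a).

(b) Here $\varrho\to0$. Since $\varphi$ is continuous with linear growth,
\eqref{eq:exp} at $\theta=e$ gives $a,b\to e$. The interval defining $\bar w$ in
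\eqref{eq:update} shrinks to $e$, and the normal law has no atom, so
$\bar w\to w$. Hence \eqref{eq:update} gives
\[
t^{-1}(\varrho^+-\varrho,\ a^+-a,\ b^+-b)\to(x_0y_0,\ B(x_0),\ B(y_0)).
\]
Since $\nabla F(0,e,e)=(s^{-2},es^{-4},es^{-4})$, the mean value theorem gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{s:main}

It suffices to prove \eqref{eq:main} along an arbitrary sequence of indices $k$
and fixed families of subsets with $\log m=o(N)$. Taking the worst choice for each
$n$ gives uniformity, and conditioning then covers random subsets. The joint limit
follows because $T_{\min}$ and $T_{\max}$ differ from $\min_lg_{\tau_l}(Y_k)$ and
$\sum_lg_{\tau_l}(Y_k)$ by at most $\sum_l\max_r|T_{\tau_lr}-g_{\tau_l}(Y_k)|$.

We drop $\tau$ from the notation. Let $J,J'$ be uniform on $\{1,\dots,p\}$,
independent of each other and of the data. Let $\gamma_j=\E X_{kj}Y_k$. By the
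Cauchy--Schwarz inequality,
$\norm{\bs\gamma}^4=\Cov(\bs\gamma\tr\bs X_k,Y_k)^2\le\bs\gamma\tr\bs R\bs\gamma
\le p\delta\norm{\bs\gamma}^2$. Thus
\begin{equation}\label{eq:small}
\E\gamma_J^2\le\delta\to0,\qquad \E R_{JJ'}^2=\delta^2\to0 .
\end{equation}
Put $M=\max_r|\Delta_{rJ}-h(X_{kJ},Y_k)|$.

\textbf{Step 1: $M\to0$ in probability.} Relabel observation $k$ as $0$. The law
of $M$ is unchanged if we generate $X_{iJ}=\gamma_JY_i+(1-\gamma_J^2)^{1/2}Z_i$
from a single sequence $(Z_i,Y_i)_{i\ge0}$ of independent
$\mathcal N(0,\mathbb I_2)$ vectors, independent of $J$.

Let $u$ be a monomial of degree at most $2$, or the indicator of a lower-left
quadrant with rational corner. Then $u(Z_i,Y_i)$ has a finite moment generating
function near $0$. For each $\epsilon>0$, Chernoff's bound gives
$c_{u,\epsilon}>0$ with
\[
\PP\Big(\max_r\Big|\frac1N\sum_{i\in A_r}u(Z_i,Y_i)-\E u(Z,Z')\Big|>\epsilon\Big)
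\le2m\exp(-c_{u,\epsilon}N)\to0 .
\]
There are countably many $u$. So every subsequence has a further subsequence along
which all these maxima, and $\gamma_J$, tend to $0$ almost surely. On that event
Lemma~\ref{lem}(b) applies to the sample $(X_{iJ},Y_i)_{i\in A_r}$, with $r$
chosen to attain $M$ and with limit point $(Z_0,Y_0)$. As $h$ is continuous,
$M\to0$ almost surely along the further subsequence. This proves Step 1.

\textbf{Step 2: $\norm M_4$ is bounded.} Let $\bar X_r$ and $S_r^2$ be the mean
and variance of $(X_{iJ})_{i\in A_r}$, and let $W_r=(1+\bar X_r^2)/S_r^2$. The
quantity $\xi$ of Lemma~\ref{lem} satisfies $\xi_r^2\le(1+X_{kJ}^2)W_r$, and
$X_{kJ}$ is independent of $(W_r)_r$.

Let $N\ge16$ and $\nu=\lfloor N/4\rfloor$. The variables
$\bar X_r\sim\mathcal N(0,1/N)$ and $NS_r^2\sim\chi^2(N-1)$ are independent, and
\[
\E\bar X_r^{2\nu}\le(2\nu/N)^\nu\le2^{-\nu},\qquad
\E S_r^{-2\nu}=\prod_{i=1}^\nu\frac N{N-1-2i}\le3^\nu .
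\]
Hence $\norm{W_r}_\nu\le5$, and
$\norm{\max_rW_r}_4\le\norm{\max_rW_r}_\nu\le5m^{1/\nu}$. This is bounded as soon
as $\log m=O(N)$. The same argument applies to $\eta$, so Lemma~\ref{lem}(a)
proves Step 2.

Steps 1 and 2 give $\E M^2\to0$. Moving the maximum inside the average over $j$,
\begin{equation}\label{eq:lin}
\E\max_r\Big|T_r-\frac1p\sum_jh(X_{kj},Y_k)^2\Big|
\le\E\big[M\{M+2|h(X_{kJ},Y_k)|\}\big]\to0 .
\end{equation}

\textbf{Step 3: averaging over predictors.} Let $\Gamma(x,y)=h(x,y)^2-g(y)$. It is
continuous with polynomial growth, and $\E\Gamma(Z,y)=0$ for all $y$. Given $J$
and $J'$, the vector $(X_{kJ},X_{kJ'},Y_k)$ is normal with standard marginals. By
\eqref{eq:small} its three correlations tend to $0$ in probability, so it
converges in law to $(Z,Z',Z'')$. Its moments of each order are bounded. Therefore
\[
\E\Big\{\frac1p\sum_j\Gamma(X_{kj},Y_k)\Big\}^2
=\E[\Gamma(X_{kJ},Y_k)\Gamma(X_{kJ'},Y_k)]
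\to\E[\Gamma(Z,Z'')\Gamma(Z',Z'')]=0 .
\]
Together with \eqref{eq:lin}, this proves \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:once}}

Let $\bs X=(X_{ij})$. We have $\E\norm{\bs X_i}^4\le3p^2$, and
$\E(\bs X_i\tr\bs X_{i'})^2=\norm{\bs R}_F^2$ for $i\ne i'$. Hence
\[
\E\norm{\bs X}_{\rm op}^4\le\E\norm{\bs X\bs X\tr}_F^2\le(np)^2(3/n+\delta^2).
\]
The difference $U_{ij}-(X_{ij}/s-c)$ has a law depending only on $n$ and $\tau$.
It tends to $0$ in probability, by \eqref{eq:exp} and the law of large numbers.
Both of its terms have second moment $1$, the first by exchangeability. So it also
tends to $0$ in $L^2$, by the Riesz--Scheff\'e lemma. The same holds for
$V_k-(Y_k/s-c)$.

The matrix $\bs G=(U_{ij}+c)$ thus satisfies
$\norm{\bs G}_{\rm op}\le\norm{\bs X}_{\rm op}+\norm{\bs G-\bs X/s}_F=o_P(\sqrt{np})$.
Since $\sum_iV_i^2=n$, we obtain, for all $A$ at once,
\[
\frac1{\sqrt p}\Big\lVert\frac1N\sum_{i\in A}V_i\bs U_i+c\bar V_A\bs1\Big\rVert
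\le\frac{\sqrt n\,\norm{\bs G}_{\rm op}}{N\sqrt p}=o_P(1),
\qquad |\bar V_A|\le\sqrt{n/N}.
\]
So $\widetilde T_{\tau A}=p^{-1}\norm{V_k\bs U_k+c\bar V_A\bs1}^2+o_P(1)$
uniformly in $A$. The averages $p^{-1}\sum_jX_{kj}^2$ and $p^{-1}\sum_jX_{kj}$
have means $1$ and $0$, and variances at most $2\delta^2$ and $\delta$. Hence
$p^{-1}\norm{\bs U_k}^2\to_Ps^{-2}+c^2=1$ and $p^{-1}\sum_jU_{kj}\to_P-c$.
Expanding the square proves the first assertion. For $\tau=1/2$ we have $c=0$ and
$V_k^2=Y_k^2+o_P(1)$, which gives the second.\qed

\subsection{Proof of Corollary~\ref{cor}}

If all levels are $1/2$, the limits are $Z^2$ and $qZ^2$, and the latter is
$\chi^2(q)$ only for $q=1$. If $\tau\ne1/2$, then $g_\tau(y)/y^4$ has a positive
limit as $|y|\to\infty$. So the Max limit has no finite exponential moment if some
level differs from $1/2$, and the Min limit has none if all do. Such laws are not
chi-square.

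There remains the Min limit when the levels include both $1/2$ and some
$\tau\ne1/2$. It is at most $Z^2$. By continuity, its mean is below $1$ once we
find one $y$ with $g_\tau(y)<y^2$. As $g_{1-\tau}(y)=g_\tau(-y)$, we may take
$\tau>1/2$.

Then $B=\max(Q_-,Q_+)$, where $Q_-$ and $Q_+$ are the concave quadratics that
agree with $B$ to the left and to the right of $e$. If $B\le0$ on $[e,\infty)$,
then $BQ_-\ge0$ everywhere and $\E[B(Z)Q_-(Z)]>0$, contrary to \eqref{eq:orth}. So
the largest root $y_*$ of $Q_+$ exists and exceeds $e$. It is also at least the
vertex $d/e$ of $Q_+$, where $d=\tau/w-1$. Hence $B(y_*)=0$ and $y_*^2>d$.

The Gaussian Poincar\'e inequality states that $\Var u(Z)\le\E u'(Z)^2$ for
Lipschitz $u$ \citep{blm}. With \eqref{eq:orth} and $\psi\le\tau$, it gives
\[
\E B(Z)^2\le\Var\{\varphi(Z-e)/w\}-1\le\E\psi(Z-e)^2/w^2-1\le d .
\]
Therefore $g_\tau(y_*)<y_*^2(s^{-4}+e^2s^{-8})<y_*^2$.\qed

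\subsection{Proof of Proposition~\ref{prop:sharp}}

(a) The proof of \eqref{eq:lin} used \textbf{H2} only to obtain $\gamma_J\to_P0$,
and here $\bs\gamma=0$. So both statistics equal
$Y_k^2\,p^{-1}\norm{\bs X_k}^2+o_P(1)$. Write $X_{kj}=(Z'+Z_j)/\sqrt2$ with
independent standard normal variables. The law of large numbers gives the stated
limit, whose second moment is $9/2$ rather than $3$. For C1--C4, see
Section~\ref{s:cond}.

(b) Let $L=\lfloor\epsilon N\rfloor$. Among the indices other than $k$, fix $L$
disjoint pairs and $N-L$ further indices. Take the $m=2^L$ subsets made of these
further indices and one member of each pair. One such subset, $A_*$, picks the
smaller $|Y_i|$ in every pair. Since $\E\min(Z^2,Z'^2)=1-2/\pi$, the mean and
variance of $(Y_i)_{i\in A_*}$ tend in probability to $0$ and
$\lambda=1-2\epsilon/\pi$.

Given the responses, $(X_{iJ})_{i\in A_*}$ is a standard normal sample, and its
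Pearson correlation with them has second moment $1/(N-1)$. The first formula in
\eqref{eq:update} then gives $\Delta_{*J}-X_{kJ}Y_k/\sqrt\lambda\to_P0$. Step 2
needs only $\log m=O(N)$, so this convergence holds in $L^2$. As in
\eqref{eq:lin}, the statistic of $A_*$ is $Y_k^2/\lambda+o_P(1)$, and it is at
most $T_{\max}$. Finally, $4^n$ uniform draws miss $A_*$ with probability at most
$(1-2^{-n})^{4^n}\to0$.\qed

\subsection{The original conditions}\label{s:cond}

\citet{barry21} work in the model $y=\beta_0+\bs x\tr\bs\beta_1+\varepsilon$.
Write $\sigma_\tau^2$ for the second moment about the expectile. Their conditions
are as follows.

C1 asks that each population correlation $\rho_{\tau j}$ not vary with $p$. C2
asks that the second moment matrix $\bs\Sigma_\tau$ of $\bs x$ about its
expectiles satisfy $\norm{\bs\Sigma_\tau}_F^2=O(p^\alpha)$ for some $\alpha<2$. C3
asks that $\bs x$ be normal and $\varepsilon$ standard normal. C4 asks, for the
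response, that $\sqrt n(\widehat\mu_\tau-\mu_\tau)/\sigma_\tau$ and
$\sqrt n(\sigma_\tau/\widehat\sigma_\tau-1)$ have asymptotically bounded eighth
moments. For each predictor and all $t>0$, it asks that
\[
\PP(\sqrt n|\widehat\mu_\tau-\mu_\tau|>t)\le K'\exp(-t^2/K),\qquad
\PP(\sqrt n|\widehat\sigma_\tau/\sigma_\tau-1|>t)\le K'\exp\{-\min(t/K,t^2/K^2)\}.
\]
The constants must not depend on $n$, $p$ or $\tau$. We take $\tau$ here to range
over the levels in use. If it ranged over all of $(0,1)$, no nondegenerate normal
predictor would satisfy C4 and the theorem would be empty: as $\tau\to1$,
$\mu_\tau\to\infty$ while $\widehat\mu_\tau$ is at most the sample maximum.

Now take $\bs\beta_1=0$ and a normal $\bs x$, independent of
$\varepsilon\sim\mathcal N(0,1)$, with $\Var x_j=j^{-2}$ and \emph{any} correlation
matrix. Then C3 holds. C1 holds because $\rho_{\tau j}=e^2/s^2$. C2 holds because
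$\norm{\bs\Sigma_\tau}_F\le\operatorname{tr}\bs\Sigma_\tau=s^2\sum_jj^{-2}$.

Since all variances are at most $1$, it suffices to check C4 for a standard normal
sample $(Z_i)$. We use two standard bounds \citep{blm}. If $\bar u$ is the mean of
$n$ independent copies of a centred variable, then $\PP(\sqrt n|\bar u|>t)$ is at
most $2\exp(-c_0t^2)$ when the variable is sub-Gaussian, and at most
$2\exp\{-c_0\min(t,t^2)\}$ when it is sub-exponential. Here $c_0>0$ depends only
on its law. By \eqref{eq:exp} and the triangle inequality,
\[
|\widehat\mu_\tau-e|\le\frac1\kappa\Big|\frac1n\sum_i\varphi(Z_i-e)\Big|,\qquad
\Big|\frac{\widehat\sigma_\tau}s-1\Big|
\le|\widehat\mu_\tau-e|+\Big|\frac1n\sum_i\frac{(Z_i-e)^2}{s^2}-1\Big| .
\]
This gives both tail bounds, and hence bounded moments of every order for
$\sqrt n(\widehat\mu_\tau-e)$ and $\sqrt n(\widehat\sigma_\tau/s-1)$. Lastly,
$n\widehat\sigma_\tau^2$ is at least a $\chi^2(n-1)$ variable, so
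$\E\widehat\sigma_\tau^{-16}$ is bounded for large $n$. The Cauchy--Schwarz
inequality then bounds the eighth moment of $\sqrt n(s/\widehat\sigma_\tau-1)$.
Thus C1--C4 hold.

The statistics are unchanged when predictors are rescaled, but C2 is not. The
example shows that C2 allows any correlation matrix. On the other hand
$\norm{\bs\Sigma_\tau}_F\ge e^2\sum_j\Var x_j$, so for $\tau\ne1/2$ it excludes
predictors of unit variance. This is why \textbf{H2} is stated for $\bs R$.

\end{document}
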